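# THE OPTIMAL SPEED-UP FROM CROSSOVER AND POPULATION DIVERSITY IN EVOLUTIONARY NEURAL ARCHITECTURE SEARCH: A CUBE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing runtime bounds do not show whether crossover accelerates evolutionary neural architecture search (ENAS), or how much population diversity it needs. We answer both questions on the multiclass classification benchmark MCC, up to polylogarithmic factors, by optimizing over all parent selection, environmental selection and diversity mechanisms. With $M$ classes and size parameter $r$, a search from small architectures takes $\tilde\Theta(rM)$ generations without crossover. With uniform crossover, at most $\mu$ parents, $\lambda$ offspring and diversity at most $\Delta$, the best achievable speed-up is
$$\tilde\Theta\big(\min\{\mu,\ \lambda,\ \sqrt\Delta,\ (\lambda M)^{1/3},\ M,\ r\sqrt M\}\big).$$
For large $r$, the gain is linear in $\lambda$ up to $\sqrt M$. It then passes the classical square-root limit for recombination and follows a cube-root law until it reaches $M$. The lower bound rests on the number of recent mutations that one architecture can carry. The upper bound changes only the environmental selection of the standard algorithm, using a rule that counts duplicates separately in each cell.

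## 1 INTRODUCTION

ENAS designs a neural network by evolving a population of architectures. The offspring of one generation can be trained in parallel, so the number of generations governs the duration of a search. Mutation lets different offspring discover different improvements, and crossover is meant to combine them.

Runtime analysis of ENAS began with mutation-only algorithms. Lv et al. (2025) introduced MCC and proved that (1+1)-ENAS solves it in $O(rM\ln(rM))$ expected evaluations. Anonymous (2027), our starting point, added cell-wise uniform crossover and a duplicate-based tie-breaking rule, and gave a bound of $O(r^2M^3(\mu+\lambda)\ln\mu\ln(rM))$ evaluations. As that paper notes, its bounds show no advantage over mutation alone, and lower bounds remain open.

On bit strings, standard genetic algorithms gain constant factors from crossover in hill climbing (Sudholt, 2017; Corus & Oliveto, 2018; Cerf & Lengler, 2024). Diversity mechanisms give larger gains in crossing fitness valleys (Dang et al., 2016). These results concern particular selection rules. Lehre & Sudholt (2020) bound the parallel time of arbitrary selection rules, but their model excludes crossover. Kanade (2011) and Brandenberger et al. (2026) study recombination in models with specially designed operators.

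The closest earlier results are square-root laws. Uniform crossover can assemble $D$ useful bits in about $\sqrt D$ generations, a speed-up of about $\sqrt D$. See the approximate analyses of Mühlenbein & Schlierkamp-Voosen (1993) and MacKay (2003, Ch. 19), and the runtime analysis of Prügel-Bennett et al. (2015). An architecture poses a further problem, because each of its cells needs many *successive* improvements. Selection must decide how widely to spread one improvement before the next can be built on it.

We ask (1) how much crossover can accelerate ENAS under the best possible selection, and (2) how much diversity this requires. Our contributions are as follows.

1. We prove a lower bound for every selection mechanism (Theorem 1). It contains a cube-root term which, to our knowledge, is new. It covers the selection rules of Anonymous (2027) when the search starts from small architectures.
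2. We give an environmental selection rule that attains this bound up to polylogarithmic factors (Theorem 3). This determines the optimal runtime for all $r,M,\mu,\lambda$ and $\Delta$ (Theorem 4). It also gives a polynomial separation from every mutation-only algorithm with the same mutation rate and number of offspring (Theorem 2).

## 2 PRELIMINARIES

### 2.1 MULTICLASS CLASSIFICATION PROBLEM

MCC has $M\ge2$ classes on the unit disk. Each class consists of $r\ge2$ sectors, $r$ triangles and $r$ circular segments. An architecture $x$ has $D=M-1$ cells, and cell $m$ is a triple $(n_A^m,n_B^m,n_C^m)$ of nonnegative block counts. Put
$$I^m=\min\{n_B^m+n_C^m,\,2r\},\qquad J^m=\min\{n_A^m+n_B^m,\ n_A^m+r,\ 2r\},$$
$$\epsilon=\max\{0,\min\{n_B^D-r,\ r-n_C^D\}\}.$$
The accuracy of $x$ is an increasing affine function of $\sum_mI^m$ and $\sum_mJ^m-\epsilon$. It equals 1 exactly when both quantities equal $2rD$ (Lv et al., 2025, Lemma 3.2).

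We define the **score** of cell $m$ as $q_m(x)=I^m+J^m$ for $m<D$, and $q_D(x)=I^D+J^D-\epsilon$.

**Definition 1 (Mutation operation; Lv et al., 2025).** Choose a block type uniformly. With probability $1/3$ each, add a block of this type, delete one, or change one into a uniformly chosen other type. An impossible deletion or change has no effect.

**Lemma 1.** *Scores lie in $[0..4r]$ and have the following properties.*

1. *An architecture is optimal if and only if all its scores are $4r$. Also, $q_m\le3r+n_A^m$.*
2. *One mutation operation changes $n_A^m$ by at most 1 and $q_m$ by at most 3.*
3. *If $q_m<4r$, a mutation operation on cell $m$ increases $q_m$ with probability at least $1/9$.*

All proofs are in Appendix A.

### 2.2 (μ+λ)-ENAS WITH ARBITRARY SELECTION

Fix a constant $c>0$ with $c/D<1$.

**Definition 2 (ENAS algorithm).** A (μ+λ)-ENAS algorithm maintains populations $P_0,P_1,\dots$ of at most $\mu$ architectures. Generation $t\ge1$ has three steps.

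1. The algorithm chooses $\lambda$ pairs of parents from $P_{t-1}$.
2. Each pair independently produces an offspring. Every cell is taken from either parent with probability $1/2$ and then undergoes a mutation operation with probability $c/D$, independently of the other cells.
3. The algorithm chooses $P_t$ from $P_{t-1}$ and the offspring.

The choices in steps 1 and 3 may depend on the entire history and on full knowledge of MCC. The algorithm is *mutation-only* if all pairs have the form $(x,x)$.

*Standard variation* is the choice of Anonymous (2027): draw two parents independently and uniformly, cross them with probability $1/2$, and otherwise copy one of them.

**Definition 3 (Diversity).** The diversity of a population $P$ is $\max_{x,y\in P}\sum_m(q_m(x)-q_m(y))^2$.

We call $P_0$ **small** if all its block counts are at most $r/2$. Some such condition is needed. Anonymous (2027) draws counts uniformly from $[0..rM/2]$, but every architecture with all counts at least $r$ is optimal. For $M\ge3$, a single such draw is therefore optimal with probability at least $(1-2/M)^{3(M-1)}\ge3^{-6}$.

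Throughout, $\ell=\ell_0+\lceil\ln(rM\lambda)\rceil$, where $\ell_0$ is a sufficiently large integer depending only on $c$. Implicit constants depend only on $c$, and a tilde hides powers of $\ell$. We count generations. Multiplying by $\lambda$ gives the number of evaluations after initialization.

## 3 RUNTIME ANALYSIS OF (μ+λ)-ENAS

### 3.1 ANALYSIS OUTLINE

The cube-root term comes from three steps.

**Step 1: Records.** Track the largest number of A-type blocks reached in each cell. Every such record must rise at least $r/2$ times.

**Step 2: Recent mutations.** Whatever the selection, an architecture has only $\tilde O(a^2)$ cells that were mutated during the last $a$ generations of their ancestry.

**Step 3: Consecutive records.** A record rises twice within $a$ generations only if mutation hits one of these recent cells. This happens $\tilde O(\lambda a^2/M)$ times per generation in expectation. Raising all records once every $a$ generations takes about $M/a$ such events per generation. Hence $a^3=\tilde\Omega(M^2/\lambda)$.

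### 3.2 ANALYSIS RESULT

For $\Delta\in[1,\infty]$, let
$$S=\min\{\mu,\ \lambda,\ \sqrt\Delta,\ (\lambda M)^{1/3},\ M,\ r\sqrt M\}.\tag{1}$$
A run is **$(T,\Delta)$-successful** if it creates an optimum in some generation $t\le T$ and $P_0,\dots,P_{t-1}$ have diversity at most $\Delta$.

**Theorem 1.** *There is a constant $\beta>0$ such that, for $T\le\beta rM/(S\ell)$, every (μ+λ)-ENAS algorithm with a small initial population is $(T,\Delta)$-successful with probability at most $1/4$.*

Since $S\le\lambda$, no selection rule reduces the total work below $\tilde\Omega(rM)$ evaluations. Any larger-than-polylogarithmic benefit of crossover must come from making use of many offspring at once.

### 3.3 MUTATION-ONLY (μ+λ)-ENAS

Without crossover, additional offspring hardly help.

**Theorem 2.** *From a small initial population, every mutation-only (μ+λ)-ENAS algorithm needs $\Omega(rM/\ell)$ generations with probability at least $3/4$. A mutation-only algorithm with a single parent needs $O(M(r+\ell))$ generations with probability at least $1-e^{-\ell}$.*

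## 4 POPULATION DIVERSITY IN CROSSOVER-BASED ENAS

### 4.1 CELL-WISE DUPLICATE-BASED SELECTION

The rule of Anonymous (2027) uses cell contributions to identify duplicate architectures. We count duplicates in each cell instead. For a member $x$ of a population $P$ of size $\mu$, let
$$d_m(x)=|\{z\in P:q_m(z)\ge q_m(x)\}|.$$
Set $\delta=\ell^{-3}$, $\eta=\ell^{-19}$, $K=\min\{D,\lfloor\lambda/(\mu\ell^3)\rfloor\}$, and
$$\sigma(k)=\min\Big\{\delta,\ \frac{\ell^2}{k}+\delta\sqrt{\frac{\mu}{Dk}}\Big\}\qquad(k>0).\tag{2}$$
The term $\ell^2/k$ protects an improvement from random loss. It resembles implicit fitness sharing (Smith et al., 1993). The square-root term spreads the improvement. Weights of this kind are used for rare favourable alleles in breeding (Goddard, 2009; Jannink, 2010). Judging offspring within their own family, as we do, is also central to Prügel-Bennett et al. (2015).

The rule uses three kinds of offspring produced by standard variation:

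- A *recombinant* was made by crossover, possibly of a parent with itself, and underwent no mutation operation.
- A *clone of $x$* is a copy of $x$ that underwent no mutation operation.
- A *mutant of $x$* is a copy of $x$ that underwent exactly one mutation operation.

For a recombinant with parents $x,x'$, define
$$W=\prod_{m:\,q_m(x)\ne q_m(x')}(1+\xi_m\sigma_m),\qquad\sigma_m=\sigma(\min\{d_m(x),d_m(x')\}),$$
where $\xi_m=1$ if it inherited the better cell and $\xi_m=-1$ otherwise.

**Algorithm 1: Cell-wise duplicate-based selection**

Offspring of each kind are examined in order of creation, each at most once. All $d_m$ refer to the parent population. Each of the $\mu$ places in the next population is filled as follows.

1. *With probability $1-\eta$ (crossover place):* examine recombinants until one is accepted. Accept each with probability $\min\{1,W/2\}$.
2. *Otherwise (mutation place):* choose a parent $x$ uniformly and examine up to $K$ of its mutants, stopping at the first acceptance. A mutant that improves the score of cell $m$ is accepted with probability $\min\{1,\mu/(Kd_m(x))\}$. Other mutants are rejected. If none is accepted, take a clone of $x$.

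If a required kind of offspring runs out, keep the parent population.

### 4.2 ANALYSIS RESULT

**Theorem 3.** *Let $\ell^{21}\le\mu\le\lambda/\ell^3$. Run (μ+λ)-ENAS with standard variation and Algorithm 1 from $\mu$ copies of any architecture. With probability at least $1-e^{-\ell}$, the whole population is optimal after*
$$O\Big(\ell^{33}\Big(\frac{rM}{\mu}+r\Big(\frac{M^2}{\lambda}\Big)^{1/3}+r+\sqrt M\Big)\Big)$$
*generations, and until then its diversity is at most $\mu^2$.*

Selection accepts or rejects whole architectures, yet it must favour good cells in all $D$ positions at once. This is possible when $\sum_m\sigma_m^2$ is small for every pair of parents. The main step of the proof shows that crossover maintains this condition, by dispersing rare cells faster than selection concentrates them. We do not assume that the cells are independent within the population.

Let $T^*(\mu,\lambda,\Delta)$ be the least $T$ for which some (μ+λ)-ENAS algorithm with a small initial population is $(T,\Delta)$-successful with probability at least $1/2$.

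**Theorem 4 (Optimal speed-up).** *For all $r,M,\mu,\lambda$ and $\Delta\in[1,\infty]$, with $S$ as in (1),*
$$\Omega\Big(\frac{rM}{S\ell}\Big)\le T^*(\mu,\lambda,\Delta)\le O\Big(\frac{\ell^{36}\,rM}{S}\Big).$$
*The upper bound is attained with standard variation.*

For $\mu=\lambda$, $\Delta=\infty$ and $r\ge\sqrt M$, there are three regimes, up to powers of $\ell$.

| Offspring | Generations without crossover | Generations with crossover | Speed-up |
|---|---|---|---|
| $\lambda\le\sqrt M$ | $rM$ | $rM/\lambda$ | $\lambda$ |
| $\sqrt M\le\lambda\le M^2$ | $rM$ | $r(M^2/\lambda)^{1/3}$ | $(\lambda M)^{1/3}$ |
| $\lambda\ge M^2$ | $rM$ | $r$ | $M$ |

Theorem 4 also answers the question about diversity. For any feasible speed-up $s$, a population of size $\tilde\Theta(s)$ and a diversity of $\tilde\Theta(s^2)$ are necessary and sufficient. Passing $\sqrt M$ by a polynomial factor thus requires parents whose scores differ by polynomially much in some cells. This cannot happen on bit strings, and a distance that only counts differing cells cannot detect it.

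## 5 CONCLUSION

We have determined, up to polylogarithmic factors, how much crossover can accelerate ENAS on MCC and how much diversity it needs. The results are asymptotic, concern mutation rate $c/(M-1)$, and leave the powers of $\ell$ unoptimized. Algorithm 1 uses cell scores and the origin of each offspring. It remains open whether total accuracy alone suffices for the optimal speed-up, and how close fitness-first selection with tie-breaking comes to it.

## A APPENDIX

### A.1 PROOF OF LEMMA 1

We have $0\le I^m,J^m\le2r$, $0\le\epsilon\le I^D$ and $J^m\le n_A^m+r$. This gives the range and part 1.

A mutation operation changes each count, and each sum of two counts, by at most 1. It therefore changes each of $I^m,J^m,\epsilon$ by at most 1, which gives part 2.

If $J^m<2r$, adding an A-type block increases the score. If $I^m<2r$, adding a C-type block does. The remaining non-optimal case is $m=D$, $I^D=2r$ and $\epsilon>0$. Then $\epsilon=r-n_C^D$, so adding a C-type block again increases the score. Each specific addition has probability $1/9$. ∎

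### A.2 PROOFS OF THEOREMS 1 AND 2

Let $\Lambda=20\ell\ge4c$ and $T\le rM$. We may assume that the algorithm keeps the first optimum it creates.

Give every cell of every individual a *stamp*. Initial cells have stamp 0. A cell that undergoes a mutation operation in generation $t$ receives stamp $t$. Otherwise it inherits the stamp of the cell it was copied from. Let $Y_s(x)$ count the cells of $x$ with stamp greater than $s$.

Let $G_t$ be the event that, for all $0\le s<t'\le t$, every offspring $y$ of generation $t'$ satisfies $Y_s(y)\le\Lambda(t'-s)^2$. Taking $s=t'-1$ shows that each such offspring has at most $\Lambda$ newly mutated cells.

**Lemma 2.** $\Pr[G_T]\ge1-e^{-3\ell}$.

*Proof.* A sum $Y$ of independent indicators with $\mathbb EY\le\nu\le u$ satisfies
$$\Pr[Y\ge u]\le\exp\big(-(\sqrt u-\sqrt\nu)^2\big).$$
This follows from Markov's inequality for $z^Y$ with $z=\sqrt{u/\nu}$, together with $\ln z\ge1-1/z$.

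Condition on a history in $G_{t-1}$ and on the chosen pairs, and put $a=t-1-s$. Both parents of an offspring $y$ have $Y_s\le\Lambda a^2$. So $Y_s(y)$ is a sum of independent indicators with mean at most $\nu=\Lambda a^2+c$. For $u=\Lambda(a+1)^2$ we have $\sqrt u-\sqrt\nu\ge\sqrt\Lambda-\sqrt c\ge\sqrt\Lambda/2$. The failure probability is thus at most $e^{-5\ell}$. There are at most $\lambda T^2\le e^{2\ell}$ pairs $(y,s)$. ∎

*Proof of Theorem 1.* Let $\rho_m(t)$ be the maximum of $\lfloor r/2\rfloor$ and all values of $n_A^m$ in $P_0,\dots,P_t$. It rises by at most 1 per generation. By Lemma 1, success requires at least $r/2$ rises in every cell. On $G_T$, success therefore implies the following three inequalities.

(i) $T\ge r/2$.

(ii) $T\Lambda\min\{\mu,\lambda\}\ge rD/2$. Indeed, at most $\min\{\mu,\lambda\}$ offspring survive a generation, and each causes at most $\Lambda$ rises.

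(iii) $\Lambda T^2\ge D$, because every cell of an optimum has a positive stamp.

Next let $Q=\sum_mq_m$. If the parent population has diversity at most $\Delta$, Hoeffding's inequality shows that crossover exceeds the parents' mean $Q$-value by more than $\sqrt{\Lambda\Delta}$ with probability at most $e^{-2\Lambda}$. On $G_T$, mutation adds at most $3\Lambda$. Initially $Q\le3.5rD$, and an optimum has $Q=4rD$. Outside a further event of probability $\lambda Te^{-2\Lambda}\le e^{-\ell}$, success thus implies

(iv) $T(\sqrt{\Lambda\Delta}+3\Lambda)\ge rD/2$.

For small $\beta$, these four inequalities prove the theorem unless $S=(\lambda M)^{1/3}$. In that case $rM/S=r(M^2/\lambda)^{1/3}$. Put
$$a=\big\lfloor(D^2/(16c\lambda\Lambda))^{1/3}\big\rfloor.$$
If $a=0$, then $rM/S=O(r\ell^{1/3})$ and (i) suffices. If $r<8$, then $rM/S\le8\max\{M/\lambda,\sqrt M\}$, and (ii) and (iii) suffice. So let $a\ge1$ and $r\ge8$. For small $\beta$ we have $T\le ra/8$.

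Call a rise *quick* if the same cell also had a rise in one of the preceding $a$ generations. Each cell has at most $1+T/a\le r/4$ other rises. Success therefore requires at least $rD/4$ quick rises.

Consider a quick rise of cell $m$ in generation $t$, and let $t'\ge\max\{1,t-a\}$ be the generation of the previous rise. Some offspring inherited a cell with $n_A^m=\rho_m(t-1)$ and mutated it. No population before $P_{t'}$ contained this value in cell $m$, so the inherited cell has stamp at least $t'$.

On $G_{t-1}$, each parent has at most $\Lambda a^2$ cells with stamp at least $\max\{1,t-a\}$. An offspring inherits at most that many in expectation, and mutates each with probability $c/D$. Consequently
$$\mathbb E[\#\text{quick rises}\cdot\mathbf 1_{G_T}]\le T\cdot\frac{c\lambda\Lambda a^2}{D}\le\frac{rc\lambda\Lambda a^3}{8D}\le\frac{rD}{128}.$$
By Markov's inequality, the success probability is at most $1/32+e^{-3\ell}<1/4$. ∎

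*Proof of Theorem 2.* Without crossover, the largest $Q$-value grows by at most $3\Lambda$ per generation on $G_T$. This gives the lower bound.

For the upper bound, replace the single parent by its first offspring exactly when one cell was mutated and its score increased. Scores never decrease, and each non-optimal cell improves with probability $\Omega(1/D)$ per generation. A cell needs at most $4r$ improvements. A Chernoff bound and a union bound over the cells complete the proof. ∎

### A.3 PROOF OF THEOREM 3

All statements below concern the first $e^{2\ell}$ generations, which cover the claimed runtime. We write *w.o.p.* for "with probability $1-e^{-\Omega(\ell^2)}$". This property survives union bounds over $e^{O(\ell)}$ events, and hence over all cells, scores, individuals and generations.

Let $k_0=\ell^5$. By (2), $\sigma(k)$ is nonincreasing, $k\sigma(k)$ is nondecreasing, and $\sigma(k)=\delta$ for $k\le k_0$. Moreover,
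$$k\sigma(k)\ge\delta\quad(k\ge1),\qquad k\sigma(k)\ge\ell^2\quad(k\ge k_0),\qquad\sigma(k)^2\ge\delta^2\min\Big\{1,\frac{\mu}{Dk}\Big\}.\tag{3}$$
The individual with the $i$-th best score in cell $m$ has $d_m\ge i$. Hence, in every population,
$$\sum_x1/d_m(x)\le1+\ln\mu\le\ell.\tag{4}$$

We analyze an **ideal process** and couple it to the algorithm in Step 5. Given $P_t$, the ideal process fills the $\mu$ places independently.

- With probability $1-\eta$, it draws two independent uniform parents and chooses the cells independently. The better cell is taken with probability $(1+\sigma_m)/2$, and ties are decided by a fair coin.
- With probability $\eta$, it fills a mutation place as in Algorithm 1, with an unlimited supply of independent mutants and clones.

#### Step 1: Spread of one improvement

For a *level* $(m,j)$, let $X_{m,j}(t)$ count the members of $P_t$ with $q_m\ge j$. We write $X(t)$ when the level is fixed. The value $\mu$ is absorbing.

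**Lemma 3.** *W.o.p., the following hold for all levels and times.*

(a) *If $0<X(t)<k_0$, then $X$ leaves this range by time $t+\ell^9$. Also, $X$ returns to zero fewer than $\ell^5$ times before it first reaches $k_0$.*

(b) *If $X(t)\ge k_0$, then $X(t+1)\ge(1-\ell^{-3/2})X(t)$.*

(c) *If $X(t)\ge k_0$ and $k\in[1..\mu]$, then $X(s)\ge k$ for all $s\ge t+\ell^3/\sigma(k)$.*

(d) *In each generation, at most $6\eta\mu$ levels change from count zero to a positive count.*

*Proof.* Let $X=X(t)\ge1$ and $p=X/\mu$. If exactly one of two parents has $q_m\ge j$, that parent has $d_m\le X$, so $\sigma_m\ge\sigma(X)$. A crossover place therefore has $q_m\ge j$ with probability at least $p+\sigma(X)p(1-p)$. A mutation place does so with probability at least $p$. Given the history, $X(t+1)$ is thus binomial with
$$\mathbb EX(t+1)\ge X+\tfrac12\sigma(X)X(1-X/\mu).\tag{5}$$
Part (b) follows from a Chernoff bound.

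Suppose $X\le\mu/2$ and $0<\gamma\le\sigma(X)/8$. Since $1-e^{-\gamma}\ge\gamma(1-\gamma/2)$, inequality (5) gives
$$\mathbb Ee^{-\gamma X(t+1)}\le\exp\big(-\gamma(1-\gamma/2)(1+\sigma(X)/4)X\big)\le e^{-\gamma X}e^{-\gamma X\sigma(X)/8}.$$
Now let $0\le u<X<v\le\mu/2$ and $\gamma=\sigma(v)/8$. Let $g$ be the minimum of $k\sigma(k)$ over the integers in $(u,v)$. Let $\tau$ be the first time after $t$ at which the count is outside $(u,v)$. The process $\exp(-\gamma X(s)+(s-t)\gamma g/8)$, stopped at $\tau$, is a supermartingale. Therefore
$$\Pr[X(\tau)\le u]\le e^{-\gamma(X-u)},\qquad\Pr[\tau>t+a]\le e^{\gamma v-a\gamma g/8}.\tag{6}$$

For (a), take $u=0$ and $v=k_0$, so that $\gamma=\delta/8$ and $g=\delta$. For $a=\ell^9$, the second bound in (6) is $e^{\ell^2/8-\ell^3/64}$. By the first bound, each excursion from zero reaches $k_0$ with conditional probability at least $1-e^{-\delta/8}\ge\delta/16$. So the first $\ell^5$ excursions all fail with probability at most $e^{-\ell^2/16}$.

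For (c), first let $k_0\le X<\mu/2$. Take $u=X/2$, $v=\min\{2X,\mu/2\}$ and $a=\lceil64/\sigma(X)\rceil$. Then $\gamma\ge\sigma(X)/16$ and $g\ge X\sigma(X)/2$. By (3), both probabilities in (6) are at most $e^{-\ell^2/32}$. Thus w.o.p. the following always holds:

(∗) From a value $X\in[k_0,\mu/2)$, the count reaches $\min\{2X,\mu/2\}$ within $65/\sigma(X)$ generations, and stays above $X/2$ meanwhile.

Once the count has reached $\mu/2$, any drop below $\mu/2$ lands above $\mu/4$, by (b). By (∗), the count therefore stays above $\mu/8$. In that range, (5) shrinks the expectation of $\mu-X$ by a factor of at most $1-\sigma(\mu)/16$ per generation. So w.o.p. the count reaches $\mu$ within a further $\lceil\ell^2/\sigma(\mu)\rceil$ generations.

If $k\le\mu/8$, at most $2\ell$ successive applications of (∗) take the count from $k_0$ or more to at least $2k$. Each lasts at most $65/\sigma(2k)\le130/\sigma(k)$ generations. By (∗) and the preceding paragraph, the count never falls below $k$ afterwards. If $k>\mu/8$, the count reaches $\mu$ within $O(\ell^2/\sigma(\mu))$ generations, and $1/\sigma(\mu)\le8/\sigma(k)$. Both times are at most $\ell^3/\sigma(k)$, which proves (c).

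For (d), note that $\eta\mu\ge\ell^2$, so w.o.p. each generation has at most $2\eta\mu$ mutation places. Only an accepted mutant can make a zero count positive. By Lemma 1, it does so for at most three levels. ∎

Call a level *open* if $0<X<\mu$. No level is open in $P_0$. The *age* $a$ of an open level is the number of generations since its count last changed from zero to positive. Parts (a) and (c), with $k=X+1$, imply $a<\ell^9+\ell^3/\sigma(X+1)$. By (3), w.o.p. every open level therefore satisfies
$$a+1\le2\ell^9\min\{X,\sqrt D\}.\tag{7}$$

#### Step 2: No individual carries too many rare cells

For $x\in P_t$, let $w_m(x)=\sigma(d_m(x))^2$ if $d_m(x)<\mu$, and $w_m(x)=0$ otherwise. The **load** of $x$ is $h_t(x)=\sum_mw_m(x)$.

**Lemma 4.** *With probability at least $1-e^{-6\ell}$, all loads in all generations are at most $10\ell^{-2}$.*

*Proof.* We first bound the mean load. By Lemma 3(d) and (7), w.o.p.
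$$\sum_{\text{open }(m,j)}\frac1{X_{m,j}(t)}\le\sum_{a=0}^{t-1}6\eta\mu\,\frac{2\ell^9}{a+1}\le36\eta\mu\ell^{10}.$$
At most $X_{m,j}$ individuals have score exactly $j$ in cell $m$. Also, $\sigma(k)^2\le2\ell^4/k^2+2\delta^2\mu/(Dk)$. Together with (4), this gives, w.o.p. for all $t$,
$$\frac1\mu\sum_xh_t(x)\le\frac{2\ell^4}{\mu}\cdot36\eta\mu\ell^{10}+2\delta^2\ell=74\ell^{-5}\le\ell^{-4}.\tag{8}$$

To pass from the mean to the maximum, define
$$Z_t=\frac1\mu\sum_{x\in P_t}e^{\ell^3h_t(x)}.$$
Let $B_t$ be the event that Lemma 3(b) holds for all levels in the step from $t-1$ to $t$. Let $E_t$ be the event that, for every $1\le s\le t$, the event $B_s$ holds, the mean load of $P_s$ is at most $\ell^{-4}$, and its maximum load is at most $10\ell^{-2}$. All loads in $P_0$ are zero. Condition on a history in $E_t$.

For $y\in P_{t+1}$, let $h^\circ(y)$ be the sum of the terms $w_m$ that its cells had in the parents they came from. On $B_{t+1}$, consider an unmutated cell of $y$ whose level had count $X$ in $P_t$.

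- If $X=\mu$, its term stays zero.
- If $X<k_0$, its term was already the largest possible value, $\delta^2$.
- Otherwise its term grows by a factor of at most $(1-\ell^{-3/2})^{-2}$, because $k\sigma(k)$ is nondecreasing.

At most one cell of $y$ is mutated, and it contributes at most $\delta^2$. With $\alpha=\ell^3(1-\ell^{-3/2})^{-2}$, we obtain
$$\ell^3h_{t+1}(y)\le\alpha h^\circ(y)+\ell^{-3}\qquad\text{on }B_{t+1}.$$

We bound the exponential moment of the right-hand side without conditioning on $B_{t+1}$. In a crossover place with parents $x,x'$, the cells are independent, and each parent supplies a given cell with probability at most $(1+\delta)/2$. Since $\alpha w_m=O(\ell^{-3})$,
$$\begin{aligned}\mathbb E\big[e^{\alpha h^\circ(y)}\mid x,x'\big]&\le\prod_m\Big(1+\tfrac{1+\delta}2\big(e^{\alpha w_m(x)}+e^{\alpha w_m(x')}-2\big)\Big)\\&\le\exp\Big((1+O(\ell^{-3/2}))\,\ell^3\,\frac{h_t(x)+h_t(x')}2\Big).\end{aligned}$$
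In a mutation place with parent $x$, we have $h^\circ(y)=h_t(x)$. Because $\ell^3h_t\le10\ell$, the factor $1+O(\ell^{-3/2})$ changes the exponent by only $O(\ell^{-1/2})$ in both cases. Averaging over the parents gives
$$\mathbb E[Z_{t+1}\mathbf 1_{B_{t+1}}\mid\text{history}]\le2\Big(\frac1\mu\sum_xe^{\ell^3h_t(x)/2}\Big)^2+2\eta Z_t.$$
The mean load is at most $\ell^{-4}$, so at most a fraction $1/\ell$ of the individuals have $\ell^3h_t(x)>1$. Applying Cauchy–Schwarz to these individuals bounds the average in parentheses by $\sqrt e+\sqrt{Z_t/\ell}$. The right-hand side is therefore at most
$$4e+4Z_t/\ell+2\eta Z_t\le11+Z_t/2.$$

Since $Z_0=1$ and $E_t\subseteq E_{t-1}\cap B_t$, induction gives $\mathbb E[Z_t\mathbf 1_{E_{t-1}\cap B_t}]\le22$ for all $t\ge1$. A load above $10\ell^{-2}$ forces $Z_t>e^{10\ell}/\mu$. By Markov's inequality, this occurs together with $E_{t-1}\cap B_t$ with probability at most $22\mu e^{-10\ell}\le22e^{-9\ell}$. Summing over $e^{2\ell}$ generations, and adding the failure probabilities of Lemma 3 and (8), proves the lemma. ∎

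#### Step 3: Time between successive improvements

Suppose that all loads in $P_t$ are at most $10\ell^{-2}$. Let $b(x)$ be the probability that one examined mutant of $x$ is accepted. Using $K\le D$ and (3),
$$b(x)\le\frac1K\sum_m\min\Big\{1,\frac{\mu}{Dd_m(x)}\Big\}\le\frac{1+h_t(x)/\delta^2}{K}\le\frac{11\ell^4}K.$$
Here the summand 1 accounts for the cells with $d_m(x)=\mu$. The expected number of mutants examined in a mutation place with parent $x$ is therefore
$$\sum_{i=0}^{K-1}(1-b(x))^i\ge\tfrac12\min\{K,1/b(x)\}\ge\frac K{22\ell^4}.$$

Fix $k\in[1..\mu]$ and $j<4r$. Suppose that $X=X_{m,j}(t)\ge k$ and $X_{m,j+1}(t)=0$. Then $X$ individuals have $q_m=j$ and $d_m=X$. By Lemma 1, each examined mutant of one of them is an accepted improvement of cell $m$ with probability at least $\min\{1,\mu/(KX)\}/(9D)$. So each place independently reaches level $(m,j+1)$ with probability at least
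$$\eta\cdot\frac X\mu\cdot\frac K{22\ell^4}\cdot\frac{\min\{1,\mu/(KX)\}}{9D}\ \ge\ \frac{\min\{Kk,\mu\}}{198\,\ell^{23}D\mu}.$$
Consequently, w.o.p. these conditions never persist for more than
$$U=\big\lceil\ell^{25}\big(1+D/\min\{Kk,\mu\}\big)\big\rceil$$
consecutive generations.

Assume this event and those of Lemmas 3 and 4. Let $t_j$ be the first time at which $X_{m,j}\ge k_0$, so $t_0=0$. From time $t_j+\ell^3/\sigma(k)$ on, we have $X_{m,j}\ge k$. From then until $t_{j+1}$, the count $X_{m,j+1}$ has at most $\ell^5$ stretches at zero, each of length at most $U$. It also has at most $\ell^5$ stretches in $(0,k_0)$, each of length at most $\ell^9\le U$. Using (3) and $K\ge\min\{D,\lambda/(2\mu\ell^3)\}$, we get
$$t_{j+1}-t_j=O\Big(\frac{\ell^3}{\sigma(k)}+\ell^5U\Big)=O\Big(\ell^{33}\Big(1+\frac D\mu+\sqrt{\frac{Dk}\mu}+\frac{D\mu}{\lambda k}\Big)\Big).$$
Choose $k=\lceil\mu\min\{1,(D/\lambda^2)^{1/3}\}\rceil$. Then
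$$\sqrt{\frac{Dk}\mu}\le\Big(\frac{D^2}\lambda\Big)^{1/3}+\sqrt{\frac D\mu},\qquad\frac{D\mu}{\lambda k}\le\frac D\lambda+\Big(\frac{D^2}\lambda\Big)^{1/3}.$$
Hence, in every cell,
$$t_{4r}=O\big(\ell^{33}r\,(1+D/\mu+(D^2/\lambda)^{1/3})\big).$$
By Lemma 3(c), all counts $X_{m,4r}$ equal $\mu$ after a further $\lceil\ell^3/\sigma(\mu)\rceil=O(\ell^6\sqrt D)$ generations. The whole population is then optimal.

#### Step 4: Diversity

Let $o_m$ be the number of open levels in cell $m$. Two scores in this cell differ by at most $o_m$, so the diversity is at most $\sum_mo_m^2$. By (7), every open level became positive during the last $a^*=2\ell^9\min\{\mu,\sqrt D\}$ generations. Lemma 3(d) gives
$$\sum_mo_m\le6\eta\mu a^*=12\ell^{-10}\mu\min\{\mu,\sqrt D\}.$$
Given the history, the number of accepted mutants in cell $m$ in one generation is binomial. By (4), its mean is at most
$$\eta\sum_x\frac KD\cdot\frac{\mu}{Kd_m(x)}\le\frac{\eta\ell\mu}D.$$
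Over at most $a^*$ consecutive generations, these bounds sum to at most $\mu/\sqrt D$. The total number $N$ of such mutants thus satisfies $\mathbb Ee^N\le e^{2\mu/\sqrt D}$. So w.o.p. $o_m\le3N\le6\mu/\sqrt D+3\ell^2$ for all cells and times. Hence
$$\sum_mo_m^2\le\big(6\mu/\sqrt D+3\ell^2\big)\sum_mo_m\le(72\ell^{-10}+36\ell^{-8})\mu^2\le\mu^2.$$

#### Step 5: Coupling with Algorithm 1

Fix a population whose loads are all at most $10\ell^{-2}$. We show that one real generation and one ideal generation can be coupled to agree w.o.p.

Given the kind of each offspring, including the parent of each clone and mutant, the offspring are independent. A recombinant has independent uniform parents and fair inheritance choices. A mutant has a uniformly chosen mutated cell. With unlimited supplies, the places are therefore independent, and mutation places have exactly their ideal law.

Relative to the law of a recombinant, an ideal crossover place has density $W$. An accepted recombinant has density $\min\{W,2\}/z$, where $z=\mathbb E\min\{W,2\}\le1$. The total variation distance between the two laws is at most
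$$1-z=\mathbb E(W-2)_+\le\Pr\nolimits_{\rm ideal}[W>2].$$
Each $\sigma_m^2$ is a term in the load of the parent with the better cell, so $\sum_m\sigma_m^2\le20\ell^{-2}$. Under the ideal law, given the parents, the signs $\xi_m$ are independent with means $\sigma_m$. Since $\ln W\le\sum_m\xi_m\sigma_m$, Hoeffding's inequality gives
$$\Pr\nolimits_{\rm ideal}[W>2]\le\Pr\nolimits_{\rm ideal}\Big[\sum_m(\xi_m-\sigma_m)\sigma_m>\tfrac12\Big]\le e^{-\ell^2/160}.$$
In particular, each recombinant is accepted with probability $z/2\ge1/3$.

It remains to check the supplies. W.o.p. every crossover place examines at most $\ell^2$ recombinants, and every parent is chosen by at most $\ell^2$ mutation places. The demand is then at most $\mu\ell^2$ recombinants in total, and at most $K\ell^2$ mutants and $\ell^2$ clones per parent.

An offspring undergoes no mutation operation with probability $\Omega(1)$, and exactly one with probability $\Omega(1)$. By Chernoff bounds, w.o.p. there are $\Omega(\lambda)=\Omega(\mu\ell^3)$ recombinants. Likewise, each parent has $\Omega(\lambda/\mu)=\Omega(K\ell^3)$ mutants and as many clones. These supplies exceed the demand.

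The two processes can therefore be coupled so that, w.o.p., they agree as long as the load bound holds in the ideal process. By Lemma 4 and Steps 3 and 4, the total failure probability is at most $e^{-6\ell}+e^{-\Omega(\ell^2)}\le e^{-\ell}$. ∎

### A.4 PROOF OF THEOREM 4

The lower bound is Theorem 1. For the upper bound, start from empty architectures and put
$$\mu'=\big\lfloor\min\{\mu,\ \sqrt\Delta,\ \lambda/\ell^3\}\big\rfloor.$$

If $\mu'\ge\ell^{21}$, apply Theorem 3 with population size $\mu'$. The diversity is at most $\mu'^2\le\Delta$. We have $rM/\mu'\le2\ell^3rM/S$, and each of $r(M^2/\lambda)^{1/3}$, $r$ and $\sqrt M$ is at most $rM/S$. The runtime is thus $O(\ell^{36}rM/S)$.

If $\mu'<\ell^{21}$, then $S\le\ell^{24}$. The single-parent algorithm of Theorem 2 has diversity zero and needs $O(\ell rM)=O(\ell^{25}rM/S)$ generations. With one parent, its offspring have the law of standard variation. ∎
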